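\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\title{Convex Learning from Randomly Collected Data:\\ Nonnegative Weights and the Price of Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex learning from randomly collected data. An adversary fixes $n$ loss functions, a known sampling design reveals a random subset of them, and the learner must minimize the average of all $n$. Previous guarantees in this model cover means and least squares. We show that general convex learning is governed by a different quantity: the error $\eps_+$ of estimating a mean with \emph{nonnegative} weights. For strongly convex losses, minimizing a weighted average of the observed losses recovers the population minimizer with mean squared error $O(\eps_+)$ in every dimension. Conversely, for every design given by a list of $m$ possible samples, every learner has error $\Omega(\eps_+/\log^2 m)$ in high dimension, and the logarithmic factor cannot be replaced by a constant. We then determine what signed weights achieve in dimension $d$. If they estimate means with squared error $\eps$, a noisy gradient method has excess risk $O(d\eps)$ for strongly convex losses and $O(\sqrt{d\eps})$ for convex losses, with constant probability. Both rates are optimal up to a factor $d^{o(1)}$. Thus the dimension-free rates known for independent samples fail, for all learners, under general designs.
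\end{abstract}

\section{Introduction}
Many learning tasks, such as logistic regression, quantile regression and training support vector machines, amount to minimizing an average of convex losses. Each member $i$ of a population $[n]$ carries a convex loss $f_i$ on a decision set $\K\subseteq\R^d$, and the target is
\[
x^*\in\argmin_{x\in\K}F(x),\qquad F(x)=\frac1n\sum_{i=1}^n f_i(x).
\]
The learner sees only some of the losses and outputs $\hat x\in\K$. It is judged by the distance $\|\hat x-x^*\|$ or by the excess risk $F(\hat x)-F(x^*)$. With independent samples, this task is no harder than estimating a single mean. A sample of size $1/\eps$ estimates a bounded mean with squared error $\eps$. It also gives excess risk $O(\eps)$ for strongly convex losses and $O(\sqrt\eps)$ for convex losses, whatever the dimension \citep{SSSS10}.

However, samples are often far from independent. Surveys visit whole clusters, and respondent-driven studies grow along a social network. In such cases the collection process may be well understood, although little can be assumed about the data values.

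For these situations, \citet{CVV20} propose to keep the data worst-case and to take expectations only over a known sampling design. They show how to compute nearly optimal weights for estimating a mean. They also handle least squares, whose solution is a function of finitely many means fixed in advance. General convex losses have no such representation. Moreover, their weights may be negative, in which case the weighted empirical loss need not be convex. This leaves two questions. What is the best way to minimize convex losses under a given design? And is convex learning still as easy as mean estimation?

In this paper we answer both questions when the target is the whole population. Let $\eps_+$ be the smallest worst-case squared error with which the design estimates a mean by a convex combination of the sampled values.
\begin{itemize}
\item For strongly convex losses, minimizing a suitably weighted average of the observed losses gives $\E\|\hat x-x^*\|^2=O(\eps_+)$ in every dimension (Theorem~\ref{thm:leader}). Our main result is the converse. For \emph{every} design with $m$ possible samples, \emph{every} learner has error $\Omega(\eps_+/\log^2m)$ in high dimension (Theorem~\ref{thm:lower}). Some growing factor is unavoidable here (Theorem~\ref{thm:gap}).
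\item If signed weights estimate means with squared error $\eps$, then excess risks $O(d\eps)$ and $O(\sqrt{d\eps})$ are achievable with constant probability for strongly convex and convex losses, respectively (Theorem~\ref{thm:noisy}). On explicit designs, no learner improves either rate by more than a factor $2^{O(\sqrt{\log d})}$ (Theorem~\ref{thm:dim}).
\end{itemize}
The upper bound $O(\eps_+)$ follows from comparing the minimizer of the available losses with the minimizer of all losses. The main work lies in the lower bounds. We attach a hidden bit to each possible sample and build losses whose population minimizer reveals the parity of all the bits, although the losses in each sample do not depend on that sample's bit. A Gaussian embedding shows that such losses can be made convex whenever nonnegative weights fail.

\section{Related Work}
We review convex learning from independent samples, and then estimation under general sampling designs.

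\subsection{Convex Learning from Independent Samples}
The dimension-free rates quoted above follow from the stability of strongly convex minimization \citep{BE02,SSSS10}. The same principle is useful without any independence. For online learning with delays, \citet{BWW25} use strong convexity to bound the distance between the minimizer of the losses received so far and the minimizer of all losses, in terms of the number of missing losses. The proof of our Theorem~\ref{thm:leader} is a weighted form of this comparison.

Particular algorithms can do worse than these rates. Unregularized empirical risk minimization may need $\Omega(d)$ samples \citep{Feldman16}, and full-batch gradient descent can be suboptimal \citep{AKL21}. As in \citet{Feldman16}, our hard losses are maxima of exponentially many simple functions. Our lower bounds, however, hold for all learners, even those that read the sampled functions in full.

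\subsection{Estimation from Randomly Collected Data}
Weighting is classical in survey sampling, both for means \citep{HT52} and for estimating equations \citep{Binder83}. Negative weights arise there through calibration \citep{DS92}. \citet{CBP16} bound the risk of Horvitz--Thompson risk minimizers for certain families of designs. Recent design-based minimax results concern linear estimands, such as unbiased estimation for bounded finite populations \citep{AL26} and causal effects in network experiments \citep{KHS26}.

The closest work is \citet{CVV20}. For an arbitrary design, they use a semidefinite program to compute weights whose worst-case squared error $\alpha$ is within a factor $\pi/2$ of that of the best weights. For least squares with bounded coordinates, they recover the coefficients up to distance $3\sqrt{\alpha d^3/p}/\sigma_{\min}^2$ with probability $1-p$. Here $\sigma_{\min}$ is the least eigenvalue of the second-moment matrix of the features. Their model also allows a random target set, which we do not consider. \citet{BC21} gives faster algorithms for the weights, and a combinatorial condition under which no estimator of the mean is accurate. Neither paper treats general convex losses. We know of no earlier lower bound in this model that separates convex learning from mean estimation.

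\section{Our Results}
We first fix the model. We then present two algorithms, each followed by a nearly matching lower bound. Finally, we show that the first lower bound must lose a growing factor.

\subsection{Assumptions}
As in \citet{CVV20}, a \emph{design} is a list $A_1,\dots,A_m$ of nonempty subsets of $[n]$, with repetitions allowed. The losses are fixed first, and then an index $J$ is drawn uniformly from $[m]$. A \emph{learner} knows the design, the set $\K$ and the constants below. It receives $J$ and the functions $(f_i)_{i\in A_J}$, and it outputs $\hat x\in\K$. It may be randomized, and its running time is unrestricted. The set $\K$ is always compact and convex, and $\|\cdot\|$ is the Euclidean norm.

\begin{assum}\label{as:lip}
Each $f_i:\R^d\to\R$ is convex, and $\|g\|\le G$ for all $x\in\K$ and $g\in\partial f_i(x)$.
\end{assum}
\begin{assum}\label{as:diam}
The diameter of $\K$ is at most $D$.
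\end{assum}
\begin{assum}\label{as:sc}
For some $\lambda>0$, all $i\in[n]$, all $x,y\in\K$ and all $g\in\partial f_i(x)$,
\[
f_i(y)\ge f_i(x)+\ip{g}{y-x}+\frac\lambda2\|y-x\|^2 .
\]
\end{assum}

A \emph{weighting} $W=(w^1,\dots,w^m)$ consists of vectors $w^j\in\R^n$ supported on $A_j$. Its error for mean estimation is
\begin{equation}\label{eq:err}
\err(W)=\sup_{\|v_1\|,\dots,\|v_n\|\le1}\ \frac1m\sum_{j=1}^m\Big\|\sum_{i}w^j_iv_i-\frac1n\sum_iv_i\Big\|^2 ,
\end{equation}
where the $v_i$ lie in any Euclidean space. This is the semidefinite relaxation of \citet[Proposition~1]{CVV20}. It lies between the worst-case error for scalars $v_i\in[-1,1]$ and $\pi/2$ times that error. We define
\[
\eps_+=\min\{\err(W):\text{every }w^j\text{ is a probability vector}\}.
\]
A minimizer can be approximated by semidefinite programming, using the design alone.

\subsection{Follow-the-Weighted-Leader}
With nonnegative weights, the weighted average of the observed losses remains strongly convex. Algorithm~\ref{alg:leader} simply minimizes it.

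\begin{algorithm}[ht]
\caption{Follow-the-Weighted-Leader}\label{alg:leader}
\begin{algorithmic}[1]
\STATE Choose probability vectors $w^j$ supported on $A_j$ with $\err(W)=\eps_+$
\STATE Receive $J$ and $(f_i)_{i\in A_J}$
\STATE Output $\hat x=\argmin_{x\in\K}\sum_{i\in A_J}w^J_if_i(x)$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:leader}
Under Assumptions~\ref{as:lip} and~\ref{as:sc}, the output of Algorithm~\ref{alg:leader} satisfies
\[
\E\|\hat x-x^*\|^2\le\frac{G^2\eps_+}{\lambda^2}.
\]
\end{thm}
\begin{proof}
By the optimality of $x^*$, there are $g_i\in\partial f_i(x^*)$ whose average $\bar g$ satisfies $\ip{\bar g}{x-x^*}\ge0$ for all $x\in\K$. These vectors do not depend on $J$. Let $H=\sum_iw^J_if_i$ and $\hat g=\sum_iw_i^Jg_i$. Strong convexity and the optimality of $\hat x$ give
\begin{align*}
H(\hat x)&\ge H(x^*)+\ip{\hat g}{\hat x-x^*}+\tfrac\lambda2\|\hat x-x^*\|^2,\\
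H(x^*)&\ge H(\hat x)+\tfrac\lambda2\|\hat x-x^*\|^2 .
\end{align*}
Adding the two inequalities yields
\[
\lambda\|\hat x-x^*\|^2\le\ip{\hat g}{x^*-\hat x}\le\ip{\hat g-\bar g}{x^*-\hat x}.
\]
Hence $\|\hat x-x^*\|\le\|\hat g-\bar g\|/\lambda$. Now apply Eq.~\eqref{eq:err} with $v_i=g_i/G$.
\end{proof}

\subsection{A Lower Bound for Every Design}
Signed weights can have far smaller error than $\eps_+$, as we will see in Section~\ref{sec:dim}. One might therefore expect Algorithm~\ref{alg:leader} to be far from optimal. In high dimension it is nearly optimal.

\begin{thm}\label{thm:lower}
There are universal constants $c,C>0$ with the following property. Fix $G,\lambda>0$ and any design with $\eps_+>0$. Let
\[
\Psi=\max\Big\{\frac{\eps_+}{\ln^2(4m)},\ \frac{\eps_+^2}{\ln(4n)}\Big\},
\]
and let $d\ge C(m+\ln n)/\Psi$. Then there is a ball $\K\subset\R^d$ such that, for every learner, some losses satisfying Assumptions~\ref{as:lip} and~\ref{as:sc} force
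\[
\E\|\hat x-x^*\|^2\ge\frac{c\,G^2\Psi}{\lambda^2}.
\]
\end{thm}

The proof has three steps. The first turns the failure of nonnegative weights into a geometric property: the population is centered at the origin, but many samples lie in halfspaces that avoid the origin.

\begin{defn}\label{def:sep}
Let $\delta\in(0,1]$. A nonempty set $\J\subseteq[m]$ is \emph{$\delta$-separated} if there are vectors $(v_i)_{i\in[n]}$ and $(\theta_j)_{j\in\J}$ in a Euclidean space such that
\begin{enumerate}
\item[(a)] $\|v_i\|\le1$ for all $i$, and $\sum_iv_i=0$;
\item[(b)] $\ip{\theta_j}{v_i}\ge\delta$ for all $j\in\J$ and $i\in A_j$;
\item[(c)] $\Pr\big(\max_{j\in\J}|\ip{\theta_j}{z}|<1\big)\ge1/2$ for a standard Gaussian vector $z$.
\end{enumerate}
\end{defn}

To verify (c) we use the Gaussian union bound. For any vectors $a_1,\dots,a_r$ of norm at most one,
\begin{equation}\label{eq:union}
\Pr\Big(\max_{l\le r}|\ip{a_l}{z}|\ge\sqrt{2\ln(4r)}\Big)\le\frac12 .
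\end{equation}

\begin{lem}\label{lem:dual}
If $\eps_+>0$, then for some $\delta$ there is a $\delta$-separated set $\J$ with $\frac{|\J|}{m}\delta^2\ge\Psi/128$.
\end{lem}
\begin{proof}
The objective in Eq.~\eqref{eq:err} is convex in $W$ and linear in the Gram matrix of the $v_i$. The Gram matrices form a compact convex set, as do the weightings by probability vectors. By the minimax theorem, there is one family $(v_i)$ on which every such weighting has error at least $\eps_+$. (\citet{CVV20} make the same exchange for signed weights.) Subtract the average from each $v_i$ and divide by two. Then (a) holds, and every such weighting has error at least $\eps_+/4$.

Let $c_j$ be the point of $\mathrm{conv}\{v_i:i\in A_j\}$ nearest to the origin, and let $t_j=\|c_j\|\le1$. Then
\[
S:=\frac1m\sum_jt_j^2\ge\frac{\eps_+}4,\qquad \ip{c_j}{v_i}\ge t_j^2\quad\text{for all }i\in A_j .
\]
Relabel so that $t_1\ge\dots\ge t_m$. For any $r$ with $t_r>0$ and any $B>0$, take $\J=[r]$ and $\theta_j=c_j/(Bt_j)$. Then (b) holds with $\delta=t_r/B$. We choose $r$ and $B$ in two ways.

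First, since $\sum_{r\le m}1/r\le\ln(4m)$, some $r$ has $\frac rmt_r^2\ge S/\ln(4m)$. By Eq.~\eqref{eq:union}, (c) holds with $B=\sqrt{2\ln(4m)}$. This gives $\frac rm\delta^2\ge\eps_+/(8\ln^2(4m))$.

Second, since $\sum_{r\le m}r^{-1/2}\le2\sqrt m$, some $r$ has $\frac rmt_r^4\ge S^2/4$. Each $c_j$ is a convex combination of the $v_i$, so $|\ip{c_j}{z}|\le\max_i|\ip{v_i}{z}|$. Hence (c) holds with $B=\sqrt{2\ln(4n)}/t_r$. This gives $\frac rm\delta^2\ge\eps_+^2/(128\ln(4n))$.

In both cases $\delta\le1$, and we keep the better choice.
\end{proof}

The second step is the core of the argument. Let $\Omega=\{-1,1\}^{\J}$. For $i\in[n]$, write $\sigma\sim_i\sigma'$ if $\sigma_j=\sigma'_j$ for every $j\in\J$ with $i\notin A_j$. This is an equivalence relation. The loss of member $i$ will depend only on the class of $\sigma$, so it will ignore the bits of all samples that contain $i$.

\begin{lem}\label{lem:embed}
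There is a universal constant $C_0$ with the following property. Let $\J$ be $\delta$-separated, let $\gamma=\delta/32$, and let $d\ge C_0(|\J|+\ln n)/\delta^2$. Then there are vectors $y(\sigma)$ and $s_i(\sigma)$ in the unit ball of $\R^d$, for $\sigma\in\Omega$ and $i\in[n]$, such that
\begin{enumerate}
\item[(i)] $\sum_is_i(\sigma)=0$ for all $\sigma$;
\item[(ii)] $\ip{s_i(\sigma)}{y(\sigma)-y(\sigma')}\ge\gamma$ whenever $\sigma\sim_i\sigma'$ and $\sigma\ne\sigma'$;
\item[(iii)] the last coordinate of $y(\sigma)$ is $\frac12\prod_{j\in\J}\sigma_j$.
\end{enumerate}
\end{lem}
\begin{proof}
We first work in a Hilbert space of random vectors, with inner product $\E\ip{\cdot}{\cdot}$. Let $z$ be a standard Gaussian vector, let $\tau$ be independent of $z$ and uniform on $[-1,1]$, and put
\[
R=\{j\in\J:\ip{\theta_j}{z}\ge\tau\}.
\]
Take orthonormal vectors $e_\pi$ indexed by all sign assignments $\pi$ to subsets of $\J$, including the empty assignment. Define the random vectors
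\[
U(\sigma)=e_{\sigma|_R},\qquad S_i(\sigma)=\ip{v_i}{z}\,e_{\sigma|_R}.
\]
Their norms in the Hilbert space are $1$ and $\|v_i\|\le1$, respectively. By Definition~\ref{def:sep}(a), $\sum_iS_i(\sigma)=0$.

Fix $\sigma\sim_i\sigma'$ with $\sigma\ne\sigma'$. Let $\Delta=\{j:\sigma_j\ne\sigma'_j\}$ and $M(z)=\max_{j\in\Delta}\ip{\theta_j}{z}$. The restrictions $\sigma|_R$ and $\sigma'|_R$ differ exactly when $\tau\le M(z)$. Writing $h$ for the distribution function of $\tau$, we obtain
\begin{equation}\label{eq:ibp}
\E\ip{S_i(\sigma)}{U(\sigma)-U(\sigma')}=\E\big[\ip{v_i}{z}\,h(M(z))\big]=\E\ip{v_i}{\nabla(h\circ M)(z)}.
\end{equation}
The last step is Gaussian integration by parts for the Lipschitz function $h\circ M$.

Every $j\in\Delta$ satisfies $i\in A_j$. So Definition~\ref{def:sep}(b) gives
\[
M(z+tv_i)\ge M(z)+t\delta\qquad\text{for all }t\ge0 .
\]
The function $h$ is nondecreasing and has slope $1/2$ on $(-1,1)$. Therefore, wherever $h\circ M$ is differentiable, its derivative along $v_i$ is nonnegative, and it is at least $\delta/2$ if $|M(z)|<1$. By Definition~\ref{def:sep}(c), the quantity in Eq.~\eqref{eq:ibp} is at least $\delta/4$.

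It remains to reduce the dimension. We use the inner-product form of the Johnson--Lindenstrauss lemma \citep{JL84}. For any $Q\ge2$ vectors of norm at most one and any $\zeta\in(0,1)$, there is a linear map from their span into dimension $O(\zeta^{-2}\ln Q)$ that changes all their inner products and squared norms by at most $\zeta$. Apply this to the $(n+1)2^{|\J|}$ vectors above with $\zeta=\delta/16$. For large enough $C_0$ we obtain a linear map $\Lambda$ into $\R^{d-1}$. Set
\[
y(\sigma)=\frac12\Big(\Lambda U(\sigma),\ \prod_{j\in\J}\sigma_j\Big),\qquad s_i(\sigma)=\frac12\big(\Lambda S_i(\sigma),\ 0\big).
\]
These vectors lie in the unit ball and satisfy (iii). Property (i) follows from linearity. The inner product in (ii) is at least $\frac14(\frac\delta4-\frac{2\delta}{16})=\gamma$.
\end{proof}

The third step builds the losses. For later use we allow additional members who are always sampled. For an integer $N\ge1$, the \emph{$N$-fold dilution} of a design on $[n]$ has population $[Nn]$ and samples $A_j\cup\{n+1,\dots,Nn\}$. The case $N=1$ is the original design.

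\begin{lem}\label{lem:hard}
Let $\J$, $\delta$ and $d$ be as in Lemma~\ref{lem:embed}, and consider the $N$-fold dilution of the design. Fix $G,\lambda,D>0$. In each of the following cases there is a ball $\K\subset\R^d$ such that, for every learner, some losses make the stated event hold with probability at least $|\J|/(2m)$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:lip} and~\ref{as:sc}: $\ \|\hat x-x^*\|\ge2^{-14}\,\delta G/(N\lambda)$.
\item[(b)] Under Assumptions~\ref{as:lip} and~\ref{as:diam}: $\ F(\hat x)-F(x^*)\ge2^{-12}\,\delta GD/N$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\sigma\in\Omega$ and $i\in[n]$, define the convex function
\[
\phi_i^\sigma(x)=\max_{\sigma'\sim_i\sigma}\Big\{\ip{s_i(\sigma')}{x-y(\sigma')}+\frac\gamma4\|x-y(\sigma')\|^2\Big\}.
\]
On the unit ball its subgradients have norm at most $1+\gamma\le2$. At $x=y(\sigma)$, the term $\sigma'=\sigma$ equals zero, and by Lemma~\ref{lem:embed}(ii) every other term is at most $-\gamma+\gamma=0$. At a general point $x$, we keep only the term $\sigma'=\sigma$ and use Lemma~\ref{lem:embed}(i). This gives
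\begin{equation}\label{eq:growth}
\phi_i^\sigma(y(\sigma))=0,\qquad \frac1n\sum_{i=1}^n\phi_i^\sigma(x)\ge\frac\gamma4\|x-y(\sigma)\|^2 .
\end{equation}

In case (a), put $\rho=\gamma G/(128N\lambda)$ and $\lambda'=\lambda$. In case (b), put $\rho=D/2$ and $\lambda'=0$. Let $\K$ be the ball of radius $\rho$ about the origin, and let
\[
f_i^\sigma(x)=\frac{\lambda'}2\|x\|^2+\begin{cases}\dfrac{G\rho}4\,\phi_i^\sigma(x/\rho),&i\le n,\\[1ex] 0,&i>n.\end{cases}
\]
Subgradients on $\K$ have norm at most $\lambda'\rho+G/2\le G$, so the required assumptions hold. By Eq.~\eqref{eq:growth}, the population loss $F^\sigma$ satisfies
\begin{equation}\label{eq:F}
F^\sigma(\rho y(\sigma))\le\frac{\lambda'\rho^2}2,\qquad F^\sigma(x)\ge\kappa\|x-\rho y(\sigma)\|^2,\quad\text{where }\kappa=\frac{\gamma G}{16N\rho}.
\end{equation}

Fix $j\in\J$, and let $\sigma^{(j)}$ be $\sigma$ with coordinate $j$ flipped. For every $i\in A_j$ we have $\sigma\sim_i\sigma^{(j)}$, so $f_i^\sigma$ and $f_i^{\sigma^{(j)}}$ are the same function. Given $J=j$, the output $\hat x$ therefore has the same law under $\sigma$ and $\sigma^{(j)}$. By Lemma~\ref{lem:embed}(iii), the points $\rho y(\sigma)$ and $\rho y(\sigma^{(j)})$ are at distance at least $\rho$. Hence, for uniformly random $\sigma$, the event
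\[
\|\hat x-\rho y(\sigma)\|\ge\rho/2
\]
has probability at least $1/2$ given $J=j$. Averaging over $J$, we find a fixed $\sigma$ for which this event has probability at least $|\J|/(2m)$.

In case (a) we have $\kappa=8\lambda$, so Eq.~\eqref{eq:F} gives $\|x^*-\rho y(\sigma)\|\le\rho/4$. On the event above,
\[
\|\hat x-x^*\|\ge\rho/4=2^{-14}\,\delta G/(N\lambda).
\]
In case (b), Eq.~\eqref{eq:F} gives $F^\sigma(x^*)=0$. On the event above,
\[
F^\sigma(\hat x)\ge\kappa\rho^2/4=2^{-12}\,\delta GD/N.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\J$ and $\delta$ from Lemma~\ref{lem:dual}. Since $\delta^2\ge\Psi/128$, the dimension is large enough for Lemma~\ref{lem:embed} when $C=128C_0$. Lemma~\ref{lem:hard}(a) with $N=1$ gives
\[
\E\|\hat x-x^*\|^2\ge\frac{|\J|}{2m}\cdot\frac{2^{-28}\delta^2G^2}{\lambda^2}\ge\frac{2^{-36}G^2\Psi}{\lambda^2}.\qedhere
\]
\end{proof}

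\paragraph{Remark 1.} Theorems~\ref{thm:leader} and~\ref{thm:lower} determine the dimension-free minimax error of every design up to a factor $O(\ln^2(4m))$. This factor is polylogarithmic in the length of the list that describes the design. If the list is exponentially long, the second term in $\Psi$ still places the error between $\Omega(\eps_+^2/\log n)$ and $\eps_+$, in units of $G^2/\lambda^2$.

\paragraph{Remark 2.} Without strong convexity, $\eps_+$ still controls the dimension-free excess risk up to powers and logarithms. For the upper bound, run Algorithm~\ref{alg:leader} on the losses $f_i+\frac\lambda2\|\cdot-x_0\|^2$ with $x_0\in\K$. The regularizer cancels in $\hat g-\bar g$, so the expected excess risk is at most $G^2\sqrt{\eps_+}/\lambda+\lambda D^2/2$. For the best $\lambda$ this equals $\sqrt2\,GD\eps_+^{1/4}$. Lemmas~\ref{lem:dual} and~\ref{lem:hard}(b) give the lower bound $\Omega(GD\Psi)$.

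\subsection{Noisy Descent with Signed Weights}
We next show how to use signed weights in moderate dimension. Eq.~\eqref{eq:err} guarantees an accurate gradient estimate at any point that is independent of $J$. The iterates of gradient descent, however, depend on $J$. Algorithm~\ref{alg:noisy} adds enough Gaussian noise to make its whole trajectory close in law to one that does not. Adding noise to protect adaptive queries is a standard idea in adaptive data analysis \citep{DFHPRR15,RZ16}.

Let $g_i(x)$ be the element of least norm in $\partial f_i(x)$, and let $\Pi_\K$ be the projection onto $\K$. We use the step sizes and averaging coefficients
\begin{align}
\eta_t&=\frac2{\lambda(t+1)},&a_t&=\frac{2t}{T(T+1)}&&\text{for strongly convex losses},\label{eq:par-sc}\\
\eta_t&=\frac D{G\sqrt{2T}},&a_t&=\frac1T&&\text{for convex losses}.\label{eq:par-c}
\end{align}

\begin{algorithm}[ht]
\caption{Noisy Descent with Signed Weights}\label{alg:noisy}
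\begin{algorithmic}[1]
\STATE \textbf{Input:} a weighting $W$ with $\err(W)\le\eps$, where $\eps>0$, and $p\in(0,1)$
\STATE Set $T=\lceil p/(2d\eps)\rceil$ and fix $x_1\in\K$
\STATE Receive $J$ and $(f_i)_{i\in A_J}$
\FOR{$t=1,\dots,T-1$}
\STATE Draw $z_t\sim\mathcal N\big(\sum_{i\in A_J}w^J_ig_i(x_t),\ (G^2/d)I\big)$
\STATE Set $x_{t+1}=\Pi_\K(x_t-\eta_tz_t)$
\ENDFOR
\STATE Output $\hat x=\sum_{t=1}^Ta_tx_t$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:noisy}
Under Assumptions~\ref{as:lip} and~\ref{as:sc}, Algorithm~\ref{alg:noisy} with Eq.~\eqref{eq:par-sc} satisfies, with probability at least $1-p$,
\[
F(\hat x)-F(x^*)\le\frac{32\,G^2d\eps}{\lambda p^2}.
\]
Under Assumptions~\ref{as:lip} and~\ref{as:diam}, Algorithm~\ref{alg:noisy} with Eq.~\eqref{eq:par-c} satisfies, with probability at least $1-p$,
\[
F(\hat x)-F(x^*)\le\frac{8\,GD\sqrt{d\eps}}{p^{3/2}}.
\]
\end{thm}
\begin{proof}
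Consider an ideal run in which the weighted sum is replaced by $\bar g(x)=\frac1n\sum_ig_i(x)$. Its iterates $\tilde x_t$ do not depend on $J$. This run is projected stochastic subgradient descent on $F$, with unbiased subgradients of second moment at most $B^2=2G^2$. With Eq.~\eqref{eq:par-sc}, its expected excess risk is at most $2B^2/(\lambda(T+1))$ \citep{LSB12}. With Eq.~\eqref{eq:par-c}, it is at most $BD/\sqrt T$ \citep{NJLS09}. Since $T\ge p/(2d\eps)$, these bounds are at most
\[
b=\frac{8G^2d\eps}{\lambda p}\qquad\text{and}\qquad b=2GD\sqrt{\frac{d\eps}p},
\]
respectively.

Let $P$ be the law of $(z_1,\dots,z_{T-1})$ in the ideal run, and let $Q_j$ be its law in the actual run given $J=j$. In both runs, the iterates and the output are the same functions of this sequence. Let $E$ be the event that the excess risk exceeds $4b/p$. By Markov's inequality, $P(E)\le p/4$.

The chain rule for relative entropy gives
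\[
\mathrm{KL}(P\|Q_j)=\frac d{2G^2}\sum_{t=1}^{T-1}\E_P\Big\|\sum_iw^j_ig_i(\tilde x_t)-\bar g(\tilde x_t)\Big\|^2 .
\]
Because $P$ does not depend on $j$, we may average over $j$ inside the expectation and apply Eq.~\eqref{eq:err}. This yields
\[
\frac1m\sum_j\mathrm{KL}(P\|Q_j)\le\frac{(T-1)d\eps}2\le\frac p4 .
\]
The comparison of Hellinger distance with relative entropy gives
\[
\big(\sqrt{Q_j(E)}-\sqrt{P(E)}\big)^2\le\int\big(\sqrt{dQ_j}-\sqrt{dP}\big)^2\le\mathrm{KL}(P\|Q_j).
\]
Thus $Q_j(E)\le2P(E)+2\,\mathrm{KL}(P\|Q_j)$. Averaging over $j$ shows that $E$ has probability at most $p$ in the actual run.
\end{proof}

\subsection{The Price of Dimension}\label{sec:dim}
The factor $d$ in Theorem~\ref{thm:noisy} comes from the added noise, so it may look like a weakness of the algorithm. We now show that every learner must pay it, up to a factor $d^{o(1)}$.

\begin{thm}\label{thm:dim}
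There are universal constants $C$ and $d_0$ with the following property. Let $d\ge d_0$, $0<\eps\le1/d$ and $\Gamma=2^{-C\sqrt{\log_2d}}$. There is a design that admits a weighting with $\err(W)\le\eps$ and for which the following holds for all $G,\lambda,D>0$. In each case below there is a ball $\K\subset\R^d$ such that, for every learner, some losses make the stated event hold with probability at least $1/2$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:lip} and~\ref{as:sc}: $\ F(\hat x)-F(x^*)\ge\frac\lambda2\|\hat x-x^*\|^2\ge\Gamma\,G^2d\eps/\lambda$.
\item[(b)] Under Assumptions~\ref{as:lip} and~\ref{as:diam}: $\ F(\hat x)-F(x^*)\ge\Gamma\,GD\sqrt{d\eps}$.
\end{enumerate}
\end{thm}
\begin{proof}
We construct a well-separated design that nevertheless has accurate signed weights, and then dilute it.

\emph{The design.} Fix an integer $q\ge2$, and let $s=2q-1$, $k=s2^q$ and $m=2^{q^2}$. We use the set system of \citet{NW94}. Choose distinct elements $\xi_1,\dots,\xi_s$ of the field $\mathbb F$ of order $2^q$. Identify $[k]$ with $[s]\times\mathbb F$, and identify $[m]$ with the polynomials over $\mathbb F$ of degree less than $q$. For a polynomial $j$, let
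\[
T_j=\{(l,j(\xi_l)):l\in[s]\}.
\]
Each $T_j$ has $s$ elements, and two distinct sets share fewer than $q$ elements. The population is $\{0,1\}^k$, so $n=2^k$. The samples are
\[
A_j=\Big\{b\in\{0,1\}^k:\sum_{t\in T_j}b_t\le q-1\Big\}.
\]

\emph{Separation.} Let $v_b=(\mathbf 1-2b)/\sqrt k$ and $\theta_j=\mathbf 1_{T_j}/\sqrt{2s\ln(4m)}$. The $v_b$ are unit vectors that sum to zero. For $b\in A_j$ we have $\sum_{t\in T_j}(1-2b_t)\ge1$. Together with Eq.~\eqref{eq:union}, this shows that $\J=[m]$ is $\delta$-separated with
\[
\delta=\big(2sk\ln(4m)\big)^{-1/2}\ge2^{-O(q)} .
\]
Since $\ln n\le k\le m$, Lemma~\ref{lem:embed} applies whenever $d\ge2^{q^2+c_1q}$, for a universal constant $c_1>0$.

\emph{Signed weights.} We use truncated inclusion--exclusion. For $V\subseteq T_j$, let
\[
\psi_j(V)=\sum_{U:\ V\subseteq U\subseteq T_j,\ |U|<q}(-1)^{|U\setminus V|}\,2^{-|U|}.
\]
Then $\psi_j(V)=0$ when $|V|\ge q$. Each $U$ has $2^{|U|}$ subsets, so $\sum_V|\psi_j(V)|\le2^s$. For $S\subseteq T_j$ with $|S|<q$, exchanging the sums gives
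\begin{equation}\label{eq:moments}
\sum_{V\supseteq S}\psi_j(V)=\sum_{U\supseteq S,\ |U|<q}2^{-|U|}\sum_{V:\ S\subseteq V\subseteq U}(-1)^{|U\setminus V|}=2^{-|S|}.
\end{equation}
Define
\[
\omega_j(b)=2^s\,\psi_j(\{t\in T_j:b_t=1\}),\qquad w^j_b=\omega_j(b)/n .
\]
The vector $w^j$ is supported on $A_j$.

Let $b$ be uniform on $\{0,1\}^k$. Eq.~\eqref{eq:moments} says that $\E[(\omega_j(b)-1)\prod_{t\in S}b_t]=0$ for all $S\subseteq T_j$ with $|S|<q$. So $\omega_j-1$ has conditional mean zero given any set of fewer than $q$ coordinates in $T_j$. For $j\ne j'$, the variables $\omega_j$ and $\omega_{j'}$ are conditionally independent given the coordinates in $T_j\cap T_{j'}$. It follows that the functions $\omega_j-1$ are pairwise orthogonal. Moreover,
\[
\E(\omega_j-1)^2\le\E\,\omega_j^2=2^s\sum_V\psi_j(V)^2\le8^s .
\]
For any vectors $(u_b)$ of norm at most one, Bessel's inequality in each coordinate gives
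\[
\sum_{j=1}^m\big\|\E[(\omega_j(b)-1)u_b]\big\|^2\le8^s\,\E\|u_b\|^2\le8^s .
\]
Therefore $\err(W)\le8^s/m\le\eps_0$, where $\eps_0=2^{6q}/m$.

\emph{Dilution.} For $d\ge d_0$, let $q\ge2$ be the largest integer with $2^{q^2+c_1q}\le d$. Then $q\le\sqrt{\log_2d}$ and $m\le d\le2^{O(q)}m$. In particular, $\eps\le1/d\le\eps_0$. Take the $N$-fold dilution with
\[
N=\big\lceil\sqrt{\eps_0/\eps}\,\big\rceil\le2\sqrt{\eps_0/\eps}.
\]
Give each new member weight $1/(Nn)$, and divide the old weights by $N$. The resulting weighting has error at most $\eps_0/N^2\le\eps$. On the other hand,
\[
\frac\delta N\ge\frac\delta2\sqrt{\frac{\eps}{\eps_0}}\ge2^{-O(q)}\sqrt{m\eps}\ge2^{-O(q)}\sqrt{d\eps}.
\]
Both claims now follow from Lemma~\ref{lem:hard} with $|\J|=m$.
\end{proof}

\paragraph{Remark 3.} Compare Theorem~\ref{thm:dim} with Theorem~\ref{thm:noisy} at $p=1/4$. In the worst case over designs, the optimal excess risks are $G^2d\eps/\lambda$ and $GD\sqrt{d\eps}$ up to a factor $d^{o(1)}$, throughout the range $\eps\le1/d$. At $\eps=1/d$ both lower bounds are $\eps^{o(1)}$. So there is no dimension-free guarantee of the form $O(\eps^a)$ for any $a>0$.

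\subsection{Necessity of a Growing Factor}
Finally, we show that $\Psi$ in Theorem~\ref{thm:lower} cannot be replaced by $\eps_+$, or by any positive function of $\eps_+$ that is nondecreasing. The example is a snowball sample on the hypercube. The population is $\{-1,1\}^k$, a seed $\theta$ is uniform on the population, and $A_\theta$ contains all points within Hamming distance $k/4$ of $\theta$.

\begin{thm}\label{thm:gap}
This design has $\eps_+\ge1/4$ for every $k$. Nevertheless, for every $\alpha>0$ there is $k_0$ with the following property. For all $k\ge k_0$ and in every dimension, some learner achieves $\E\|\hat x-x^*\|^2\le\alpha G^2/\lambda^2$ under Assumptions~\ref{as:lip} and~\ref{as:sc}.
\end{thm}
\begin{proof}
The unit vectors $v_b=b/\sqrt k$ have mean zero, and $\ip{v_b}{\theta/\sqrt k}\ge1/2$ for all $b\in A_\theta$. Hence $\eps_+\ge1/4$.

\emph{Weights.} We claim that for every $\zeta>0$ there is $L(\zeta)<\infty$ with the following property. For all large $k$, some weighting has $\err(W)\le\zeta^2$ and $\max_\theta\|w^\theta\|_1\le L(\zeta)$.

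The sequences $(r^l)_{l\ge0}$ with $r\in[3/4,1)$ span a dense subspace of the space of null sequences with the supremum norm. Indeed, a summable sequence that annihilates all of them defines a power series vanishing on an interval, and so it is zero. Thus there are finitely many $r_a\in[3/4,1)$ and $\beta_a\in\R$ with
\[
\Big|\sum_a\beta_ar_a^l-\mathbf 1\{l=0\}\Big|\le\frac\zeta2\qquad\text{for all }l\ge0 .
\]
Put $L(\zeta)=\sum_a|\beta_a|$. Let $\nu_{\theta,r}$ be the law of $\theta$ after each coordinate is flipped independently with probability $(1-r)/2$. Averaging against $\nu_{\theta,r}$ multiplies the degree-$l$ Fourier part of a function by $r^l$. By Parseval's identity, the signed weights $\sum_a\beta_a\nu_{\theta,r_a}$ have root mean squared error at most $\zeta/2$. By Hoeffding's inequality, each $\nu_{\theta,r_a}$ has mass at most $e^{-k/32}$ outside $A_\theta$. Restricting the weights to $A_\theta$ therefore adds at most $L(\zeta)e^{-k/32}$ to this error. For large $k$ the addition is at most $\zeta/2$, which proves the claim.

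\emph{An ideal iteration.} Rescale so that $G=\lambda=1$, and translate so that $0\in\K$. The two assumptions imply that $\K$ has diameter at most $2$. For $\mu>0$ and $x\in\R^d$, let
\[
P_i(x)=\argmin_{y\in\K}\Big\{f_i(y)+\frac{\|y-x\|^2}{2\mu}\Big\}.
\]
By strong convexity, each proximal map $P_i$ is $(1+\mu)^{-1}$-Lipschitz. Start from $\tilde x_0=0$ and set $\tilde x_{t+1}=\frac1n\sum_iP_i(\tilde x_t)$. This iteration has a fixed point $x_\mu\in\K$, and $\|\tilde x_T-x_\mu\|\le2(1+\mu)^{-T}$.

Write $y_i=P_i(x_\mu)$, so that the $y_i$ average to $x_\mu$. Comparing the proximal objective at $y_i$ and at $x_\mu$ gives $\|y_i-x_\mu\|\le2\mu$. The optimality of $y_i$ gives
\[
f_i(x^*)\ge f_i(y_i)+\frac1\mu\ip{x_\mu-y_i}{x^*-y_i}\ge f_i(x_\mu)-2\mu+\frac1\mu\ip{x_\mu-y_i}{x^*-x_\mu}.
\]
Averaging over $i$ yields $F(x_\mu)-F(x^*)\le2\mu$, and hence $\|x_\mu-x^*\|^2\le4\mu$. We can therefore choose $\mu$ and $T$, depending only on $\alpha$, so that $\|\tilde x_T-x^*\|\le\sqrt\alpha/2$.

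\emph{The learner.} Start from $x_0=0$ and set $x_{t+1}=\sum_iw_i^{\theta,t}P_i(x_t)$, where the weights at step $t$ come from the claim with accuracy $\zeta_t$. Output $\Pi_\K(x_T)$. Let $e_t=(\E\|x_t-\tilde x_t\|^2)^{1/2}$. The vectors $P_i(\tilde x_t)$ do not depend on $\theta$ and have norm at most $2$. Consequently $e_{t+1}\le L(\zeta_t)e_t+2\zeta_t$, and so
\[
e_T\le2\sum_{t=0}^{T-1}\zeta_t\prod_{t'=t+1}^{T-1}L(\zeta_{t'}).
\]
Choose $\zeta_{T-1},\zeta_{T-2},\dots,\zeta_0$ in this order so that the right side is at most $\sqrt\alpha/2$. These choices depend only on $\alpha$, and the claim supplies all $T$ weightings once $k$ is large. Projection onto $\K$ does not increase the distance to $x^*$, so the triangle inequality completes the proof.
\end{proof}

\section{Conclusion and Future Work}
We have studied convex learning when the losses are worst-case and only the sampling is random. In high dimension, the error of recovering a strongly convex minimizer equals the error of mean estimation with nonnegative weights, up to a factor $O(\log^2m)$. This holds for every design, and weighted empirical risk minimization attains the upper bound. Signed weights help in moderate dimension, where the worst-case price of using them is a factor $d^{1-o(1)}$ in squared error.

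Several gaps remain. We do not know whether $\ln^2(4m)$ in Theorem~\ref{thm:lower} can be replaced by a power of $\ln n$, which would matter for designs with exponentially many samples. The factor $2^{O(\sqrt{\log d})}$ between Theorems~\ref{thm:noisy} and~\ref{thm:dim} is also open, and we have not optimized the dependence on the failure probability. For an individual design, Remark~2 determines the excess risk only up to powers and logarithms. Finally, our upper bounds use the fact that the ideal solution is independent of the sample, so random target sets will need a different argument.

\end{document}
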